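# The Exact Price of Robust Algorithmic Recourse Under Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for robust recourse usually assume that the model will change only slightly. In practice the data change, and the model follows by retraining. This paper determines what can be guaranteed when the likelihood ratio between the new and old data distributions lies in $[L,U]$. Let $\rho=\log(U/L)$. There are three contributions: 1) Any training algorithm whose models form a VC class can be turned into a nearly calibrated learner whose log-odds move by at most $\rho+o(1)$ under retraining, at all inputs simultaneously. This matches the Bayes posterior and is optimal. 2) We find the exact large-sample trade-off between accuracy and the extra cost of robust recourse. It is the same for every VC class. 3) For linear classifiers in $\mathbb R^d$, approaching this trade-off by retraining from scratch takes $e^{\Omega(d)}$ samples. Below that size, we determine the optimal cost up to a factor $O(\sqrt{\log n})$.

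## 1 Introduction

A bank that rejects a loan application can tell the applicant what to change in order to be approved. Such advice is called recourse (Wachter et al., 2017; Ustun et al., 2019). Following it takes time, during which the bank may retrain its model on newer data. The applicant can then do everything that was asked and be rejected again (Rawal et al., 2021).

Robust recourse methods add a safety margin, sized by an assumed bound on the model change. Our starting point, *Robust Algorithmic Recourse Design Under Model Shifts* (Anonymous; henceforth RARD), assumes that the score changes by at most $\tau$ at every input. It then studies how users can trade cost against invalidation. The choice of $\tau$ is left to the practitioner, and RARD lists broader shifts and tight bounds as future work. Two challenges remain: 1) deriving a bound on the model change from a bound on the data shift; and 2) finding how much robustness must cost when the learner is designed as well as possible.

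For the first challenge, the Bayes posterior sets the benchmark. If the likelihood ratio lies in $[L,U]$, its log-odds move by at most $\rho=\log(U/L)$. However, it cannot be learned uniformly over distributions, and a fitted model can amplify the shift by a factor that grows with the dimension. We construct a learner that has the stability of the Bayes posterior, with no assumption on the distribution (Theorem 8).

For the second challenge, suppose that the bank tolerates excess error $\varepsilon$. We show that the least extra cost of robust recourse converges, as the sample grows, to

$$\kappa^*(\varepsilon,\rho)=\max_{k\in\{1,2,\dots\}}\frac{1-2\varepsilon\coth(k\rho/4)}{k},\tag{1}$$

which is about $\rho/(32\varepsilon)$ when $\rho\ll\varepsilon\ll1$ (Theorem 10). The same formula holds for a single biased coin and for a neural network of any fixed architecture. The dimension affects only the amount of data needed, and we prove that this effect is exponential (Theorem 11).

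## 2 Background and Related Work

Standard tools are collected in Appendix A, and proofs are in Appendix B.

**Robust recourse:** Existing guarantees cover a prescribed family of model changes. Examples are parameter perturbations (Upadhyay et al., 2021; Marzari et al., 2024), ambiguous parameter distributions (Nguyen et al., 2023), near-optimal models (Turbal et al., 2026) and score perturbations (RARD). Kostrzewa & Zięba (2026) point out that certificates for parameter perturbations do not cover retraining. Pawelczyk et al. (2022) study the trade-off between cost and robustness to noisy implementation. We constrain only the data, and we optimize over all learners.

**Stable learning:** Replicable learners return identical models on independent samples from one distribution (Impagliazzo et al., 2022). They do not exist even for thresholds, and they need nearly quadratic sample sizes for finite classes (Bun et al., 2023). Agreement at one fixed input is attainable for all VC classes by averaging and random thresholding (Hopkins et al., 2025; see also Zhang, 2026; Cohen et al., 2026). Recourse needs more, because the input is chosen after seeing the model and the distribution changes. The closest adversarial model is targeted poisoning (Hanneke et al., 2022). There, replacing an $\alpha$ fraction of the data costs excess error $\tilde\Theta(\sqrt{\nu\alpha})$ at VC dimension $\nu$, however large the sample is (Chornomaz et al., 2025). Under likelihood-ratio shifts, we show that the dependence on $\nu$ disappears.

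**Borrowed techniques:** We use the energy increment argument of regularity lemmas, with VC partitions as in Lovász & Szegedy (2010). Uniform convergence over inputs through the dual class follows Moran & Yehudayoff (2016). The one-coin lower bound is similar to that of Chornomaz et al. (2025). The factor $\sqrt{d/\log n}$ has an analogue in misspecified linear bandits (Lattimore et al., 2020).

## 3 Problem Formulation

Let $P$ be a distribution on $\mathcal X\times\{0,1\}$, with label 1 favorable. We identify a classifier with the set it accepts, and write $P(B)$ for $P(X\in B)$. Fix a class $\mathcal H$ of classifiers with VC dimension $1\le\nu<\infty$. Let $\nu^*$ be the larger of 1 and its dual VC dimension. Write $\mathrm{err}_P$ for the classification error and $\mathrm{opt}_P=\inf_{f\in\mathcal H}\mathrm{err}_P(f)$. Let $\sigma$ be the logistic function, with inverse $\operatorname{logit}$. We make the usual measurability assumptions of VC theory.

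**Definition 1.** The shift size $D(P,P')$ is the infimum of $\log(U/L)$ over constants with $0<L\le dP'/dP\le U$ almost surely. It is infinite if no such constants exist.

Let $h$ and $h'$ be the $[0,1]$-valued scores before and after retraining. RARD assumes the following.

**Assumption 2.** $|h(x)-h'(x)|\le\tau$ for all $x\in\mathcal X$.

We want this property as a conclusion. To state lower bounds that also cover methods without scores, we use a more general definition.

**Definition 3.** A *recourse scheme* maps $n$ examples, a random seed and fresh private coins to an acceptance set $F$ and a set $G\subseteq F$ of recommended points. Let $(F,G)$ and $(F',G')$ be its outputs on independent samples $S\sim P^n$ and $S'\sim P'^n$, with the same seed. The scheme is $(\varepsilon,\kappa,\gamma,\rho)$-*valid* if the following hold for all $P$.

1. *Accuracy:* $\mathbb E\,\mathrm{err}_P(F)\le\mathrm{opt}_P+\varepsilon$.
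2. *Extra cost:* $\mathbb E[\inf_Gc-\inf_Fc]\le\kappa$ for every cost $c:\mathcal X\to[0,1]$, where $\inf_\emptyset c=1$.
3. *Invalidation:* $\mathbb P(G\not\subseteq F')\le\gamma$ whenever $D(P,P')\le\rho$.

The *price of robustness* $\kappa_n(\varepsilon,\rho)$ is the infimum of $\kappa+\gamma$ over valid schemes, and is infinite if there are none.

*Remark.* Each user has a cost function and is sent to a cheapest point of $G$. The second condition compares this with the cheapest point accepted today. The third says that, with probability at least $1-\gamma$, no user's recourse is invalidated. The second training run does not see the first, so it can also represent another bank with its own data.

Assumption 2 gives a scheme once the decision threshold is randomized.

**Lemma 4.** *Suppose that a learner satisfies $\mathbb E|h(X)-Y|\le\mathrm{opt}_P+\varepsilon$ for all $P$. Suppose also that Assumption 2 holds with probability at least $1-\gamma$ whenever $D(P,P')\le\rho$. Add an independent $\eta\sim\mathrm{Unif}[0,1]$ to the seed. Then $F=\{h\ge\eta\}$ and $G=\{h\ge\eta+\tau\}$ form an $(\varepsilon,\tau,\gamma,\rho)$-valid scheme.*

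We address two questions: 1) *Score stability:* for which $\tau$ can an accurate learner guarantee Assumption 2? 2) *Optimal recourse cost:* what is $\kappa_n(\varepsilon,\rho)$?

## 4 Score Stability Under Data Shifts

Let $\mathcal A$ be any base algorithm that maps $N$ examples to a score $g:\mathcal X\to[0,1]$ with $\{g\ge t\}\in\mathcal H$ for all $t\in(0,1]$.

The label frequency in a *fixed* set has the stability we want. We therefore partition $\mathcal X$ using many runs of $\mathcal A$, and predict by label frequencies. The difficulty is that a shift also changes the partition. Two observations overcome it. First, after a suitable coupling, the shifted partition lies between a coarser and a finer unshifted partition. Second, at most scales and for most $x$, all unions of fine cells that contain $x$ and lie in its coarse cell have nearly the same label frequency.

Fix an integer $b\ge9$. Set $\beta=1/b$, $\delta=\beta^2$ and

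$$W=\lceil2b\log b\rceil,\quad K=b^{2N+1},\quad t_i=K^{i+1},\quad\Gamma=K^{5W\nu^*/\delta},\quad J=\lceil(\Gamma/\delta)^2\rceil,$$

$$M=\lceil t_{2JW}/\delta\rceil,\quad Q=(bM+1)^{\nu^*},\quad\theta=\delta/Q,\quad n_1=\lceil8Q/(\theta\delta)^2\rceil.$$

Let $\ell(p)$ be the logit of $p$ after clipping $p$ to $[\beta,1-\beta]$. Then $\ell$ is nondecreasing and $2b$-Lipschitz, and $|\ell|\le\log b$. The seed is a uniform $j\in\{1,\dots,J\}$, which selects the scale $m=(2j-1)W$.

We first define an ideal score, using knowledge of $P$. Take a Poisson process of pairs $(T,u)$ with intensity $P^N\otimes\mathrm{Leb}[0,\infty)$. Each point carries the score $g=\mathcal A(T)$, computed with independent coins if $\mathcal A$ is randomized. For $i\ge0$, let $\Pi_i$ be the partition generated by the sets $\{g\ge k\beta\}$, $1\le k\le b$, over all points with $u\le t_i$. Write $\Pi_i(x)$ for the cell of $x$. For $0\le w\le W$, define

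$$\mathcal B_w(x)=\{B:\ B\text{ is a union of cells of }\Pi_{m+w},\ \ x\in B\subseteq\Pi_{m-w}(x)\},$$

$$r_P(B)=\frac{P(X\in B,Y=1)}{P(B)+\theta},\qquad q_w(x)=\min_{B\in\mathcal B_w(x)}r_P(B),\qquad\lambda_P(x)=\frac1W\sum_{w=0}^{W-1}\mathbb E\,\ell(q_w(x)).\tag{2}$$

The expectation is over the Poisson process, with the seed fixed.

**Lemma 5.** *For every seed and all $P,P',x$, we have $|\lambda_P(x)-\lambda_{P'}(x)|\le D(P,P')+\beta$.*

For a finite partition $\Pi$, let $p_\Pi(x)=P(Y=1\mid X\in\Pi(x))$. This predictor is perfectly calibrated. The next proposition shows that taking the minimum in (2) loses almost nothing.

**Proposition 6.** *Given the seed, let $\tilde\Pi$ have the law of $\Pi_{m-W}$. Then $\mathbb E|\lambda_P(X)-\ell(p_{\tilde\Pi}(X))|\le10\beta$, where the expectation is over the seed, $\tilde\Pi$ and an independent $X\sim P$.*

Algorithm 1 estimates $\lambda_P$ from $n=R(MN+n_1)$ examples.

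---

**Algorithm 1** Shift-stable training

**Input:** base algorithm $\mathcal A$, data, seed $j$, number of repetitions $R$.

1. For $k=1,\dots,R$, run steps 2–4 on fresh data.
2. Draw $w$ uniformly from $\{0,\dots,W-1\}$. Draw independent counts $k_1\sim\mathrm{Poi}(t_{m-w})$ and $k_2\sim\mathrm{Poi}(t_{m+w}-t_{m-w})$.
3. If $k_1+k_2>M$, set $u_k\equiv0$ and skip step 4. Otherwise run $\mathcal A$ on $k_1+k_2$ disjoint blocks. Form $\Pi_{m-w}$ from the first $k_1$ scores and $\Pi_{m+w}$ from all of them.
4. Set $u_k=\ell(q_w)$, with $P$ in $r_P$ replaced by the empirical distribution of $n_1$ further examples.

**Output:** $h=\sigma(\hat\lambda)$, where $\hat\lambda=\frac1R\sum_ku_k$.

---

**Proposition 7.** *Given $\gamma\in(0,1)$, choose the least $R$ with*

$$2\log b\left(\sqrt{\frac{2\log(2(bMR+1)^{\nu^*})}{R}}+\sqrt{\frac{\log(2/\gamma)}{2R}}\right)\le\beta.$$

*For every seed and every $P$, the bound $\sup_x|\hat\lambda(x)-\lambda_P(x)|\le4\beta$ holds in expectation and with probability at least $1-\gamma/2$.*

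Together these give our first main result.

**Theorem 8.** *For every base algorithm $\mathcal A$ and all $\zeta,\gamma\in(0,1)$, Algorithm 1 with $b=\lceil9/\zeta\rceil$ has the following properties.*

*(a) For every seed and all $P,P'$, with probability at least $1-\gamma$,*

$$\sup_{x\in\mathcal X}|\operatorname{logit}h(x)-\operatorname{logit}h'(x)|\le D(P,P')+\zeta.$$

*(b) For every $P$, the output $h$ can be coupled with a score $g$ distributed as $\mathcal A(T)$, $T\sim P^N$, and with a finite partition $\Pi$, so that $g$ varies by at most $\zeta$ on each cell and $\mathbb E|h(X)-p_\Pi(X)|\le\zeta$.*

*The sample size is at most $\exp(\exp(C_\zeta N\nu^*))\log(2/\gamma)$, where $C_\zeta$ depends only on $\zeta$.*

Part (b) says that $h$ is close to a calibrated refinement of the base model. In terms of Assumption 2, we obtain the following.

**Corollary 9.** *The learner satisfies $\mathbb E(h(X)-Y)^2\le\mathbb E(g(X)-Y)^2+4\zeta$. If $L\le dP'/dP\le U$, then with probability at least $1-\gamma$ Assumption 2 holds with*

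$$\tau=\frac{\sqrt U-\sqrt L}{\sqrt U+\sqrt L}+\zeta=\tanh(\rho/4)+\zeta,\qquad\rho=\log(U/L).$$

*Conversely, every learner satisfying (b) has $\mathbb E\|h-h'\|_\infty\ge\tanh(\rho/4)-2\zeta$ for some pair with $D(P,P')=\rho$.*

*Remark.* The learner does not need to know $\rho$, so each user can choose a level of protection. At threshold $\eta$, a user who wants to withstand shifts of size $\rho$ minimizes $c(x)$ subject to $\operatorname{logit}h(x)\ge\operatorname{logit}\eta+\rho+\zeta$. Unlike a conformal argument, this guarantee needs no exchangeability between the recourse and the data.

## 5 Recourse Generation with Optimal Cost

A bank can make robust recourse cheaper by flattening its score, at some loss of accuracy. The best way to do so is explicit. Let $\psi_0(z)=\max\{0,1-\varepsilon\coth(z/2)\}$ for $z>0$, let $\psi_0(z)=0$ for $z\le0$, and set

$$\psi(z)=\sup_{k\in\{0,1,\dots\}}\big[\psi_0(z+k\rho)-k\,\kappa^*(\varepsilon,\rho)\big].\tag{3}$$

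We run Algorithm 1 with empirical risk minimization (ERM) as the base algorithm, and apply Lemma 4 to the score $\psi(\operatorname{logit}h)$.

**Theorem 10.** *Let $0<\varepsilon<1/2$ and $\rho>0$. For every class with $1\le\nu<\infty$,*

$$\kappa_n(\varepsilon,\rho)\ge\kappa^*(\varepsilon,\rho)\ \text{ for all }n,\qquad\lim_{n\to\infty}\kappa_n(\varepsilon,\rho)=\kappa^*(\varepsilon,\rho).$$

*The limit is approached by schemes whose invalidation probability tends to zero. For a class of infinite VC dimension, no valid scheme exists.*

For example, $\varepsilon=0.05$ and $\rho=0.1$ give $\kappa^*\approx0.062$. Since $\coth y\ge1/y$, we always have $\kappa^*\le\rho/(32\varepsilon)$.

*Remark.* The limiting trade-off vanishes on distributions with $\mathrm{opt}_P=0$. Replace $\psi$ by the function $1/2+\kappa z/\rho$, clipped to $[0,1]$, for any $\kappa>0$. The same proof gives extra cost $\kappa+o(1)$ and error $o(1)$ on those distributions, however large the fixed $\rho$ is.

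## 6 Finite-Sample Results

The sample size in Theorem 8 is very large. The next theorem shows that an exponential size cannot be avoided.

**Theorem 11.** *Let $\mathcal H$ contain the homogeneous halfspaces of $\mathbb R^d$. There is an absolute constant $c_0>0$ such that, for all $n,d\ge1$, $\rho\ge0$ and $0<\varepsilon\le1/100$,*

$$\kappa_n(\varepsilon,\rho)\ge c_0\min\left\{1,\ \frac1\varepsilon\left(\frac d{\sqrt n}+\rho\sqrt{1+\frac d{\log(2n)}}\right)\right\}.$$

In particular, fix $C\ge1$ and suppose that $\rho/\varepsilon<32c_0/C$. Then $\kappa_n\le C\kappa^*$ requires $\log(2n)\ge(32c_0/C)^2d$.

Below exponential sample sizes, a routine analysis of model averaging nearly matches the lower bound.

**Proposition 12.** *There is an absolute constant $C$ such that, for $n\ge C\nu/\varepsilon^2$ and $\varepsilon,\gamma\in(0,1)$, averaging ERM over disjoint blocks gives an $(\varepsilon,\kappa,\gamma,\rho)$-valid scheme with*

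$$\kappa\le\frac C\varepsilon\left(\sqrt{\frac{\nu(\nu^*+\log(2/\gamma))}n}+\rho\sqrt\nu\right).$$

For halfspaces, $\nu,\nu^*\le d+1$. Taking $\gamma=n^{-1/2}$ gives $\kappa_n=O\big((d/\sqrt n+\rho\sqrt d)/\varepsilon\big)$ for $C\nu/\varepsilon^2\le n\le e^d$. The first term is optimal, and the second is optimal up to $\sqrt{\log n}$.

The exponential barrier comes from retraining from scratch. Suppose instead that the bank may keep its old models. Consider a sequence with $D(P_t,P_{t+1})\le\rho$, and require the conditions of Definition 3 at each step.

**Proposition 13.** *With memory, the bound $\kappa+\gamma\ge\kappa^*$ still holds. Averaging the last $\lceil2\varepsilon/\rho\rceil$ ERM classifiers achieves $\gamma=0$ and $\kappa\le\rho/(2\varepsilon)$ with $O(\nu/\varepsilon^2)$ examples per step.*

Thus memory cannot improve the limiting price. For small $\rho/\varepsilon$, however, it reduces the data needed to come within a constant factor of that price from exponential to linear in $d$.

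## 7 Conclusion

We have shown that bounded model change can be derived from bounded data shift, with the optimal constant, for every VC class. We have also found the exact price of robust recourse and bounded the rate at which it is approached.

Some gaps remain. Algorithm 1 is an existence result: its output is generally outside $\mathcal H$, and its sample size is doubly exponential, whereas our lower bound is singly exponential. The finite-sample bounds for halfspaces differ by $\sqrt{\log n}$ in the shift term. Finally, accuracy and extra cost are measured in expectation, including over the seed.

# A Preliminaries

We use four standard facts. See Boucheron et al. (2013) for the concentration tools.

**(F1)** Any $k$ members of $\mathcal H$ cut $\mathcal X$ into at most $(k+1)^{\nu^*}$ cells, by the Sauer–Shelah lemma. Moreover $\nu^*<2^{\nu+1}$ (Assouad, 1983).

**(F2)** For a class of VC dimension at most $k\ge1$ and $R$ independent draws, the largest deviation of empirical from true frequencies is $O(\sqrt{k/R})$ in expectation. It is $O(\sqrt{(k+\log(2/\gamma))/R})$ with probability at least $1-\gamma/2$. In particular, ERM on $N$ examples has expected excess error $O(\sqrt{\nu/N})$.

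**(F3)** Let $u_1,\dots,u_R:\mathcal X\to[-A,A]$ be i.i.d. random functions such that $(u_1(x),\dots,u_R(x))$ takes at most $E$ values as $x$ varies. Put $Z=\sup_x|\frac1R\sum_ku_k(x)-\mathbb Eu_1(x)|$. Symmetrization and Massart's lemma give $\mathbb EZ\le2A\sqrt{2\log(2E)/R}$. McDiarmid's inequality gives $Z\le\mathbb EZ+2A\sqrt{\log(2/\gamma)/(2R)}$ with probability at least $1-\gamma/2$.

**(F4)** If $D(P,P')\le\rho$, then $\mathrm{TV}(P^N,P'^N)\le\rho\sqrt N/4$. Indeed, Hoeffding's lemma gives $0=\log\mathbb E_{P'}[dP/dP']\le-\mathrm{KL}(P'\|P)+\rho^2/8$, and Pinsker's inequality applies.

# B Proofs

## B.1 Proof of Lemma 4

Averaging over $\eta$ gives $\mathbb E\,\mathrm{err}_P(F)=\mathbb E|h(X)-Y|$. Assumption 2 implies $G\subseteq F'$. For a cost $c$, the function $v(t)=\inf_{\{h\ge t\}}c$ is nondecreasing with values in $[0,1]$. Hence

$$\int_0^1[v(\eta+\tau)-v(\eta)]\,d\eta=\int_1^{1+\tau}v-\int_0^\tau v\le\tau.\qquad\square$$

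## B.2 Proof of Lemma 5

Let $\rho=D(P,P')$. Since $|\ell|\le\log b$, we may assume $\rho\le2\log b$. Take $L\le dP'/dP\le U$ with $U/L=e^\rho$. Then $L\le1\le U$, so $a=dP'^N/dP^N$ lies in $[1/K,K]$.

The map $(T,u)\mapsto(T,u/a(T))$ sends the Poisson process for $P$ to one with intensity $P'^N\otimes\mathrm{Leb}$. Use the image to define $\Pi'_i$, $\mathcal B'_w$ and $q'_w$. Since

$$u\le t_{i-1}\ \Longrightarrow\ u/a(T)\le t_i\ \Longrightarrow\ u\le t_{i+1},$$

the partition $\Pi'_i$ refines $\Pi_{i-1}$ and is refined by $\Pi_{i+1}$. Therefore $\mathcal B'_w(x)\subseteq\mathcal B_{w+1}(x)$ for $w\le W-1$.

For every set $B$,

$$\frac{r_{P'}(B)}{1-r_{P'}(B)}=\frac{P'(X\in B,Y=1)}{P'(X\in B,Y=0)+\theta}\ge\frac LU\cdot\frac{r_P(B)}{1-r_P(B)}.$$

Thus $\ell(r_{P'}(B))\ge\ell(r_P(B))-\rho$. Minimizing over $B$ gives $\ell(q'_w(x))\ge\ell(q_{w+1}(x))-\rho$. Taking expectations and averaging over $w$,

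$$\lambda_{P'}(x)\ge\lambda_P(x)-\rho-\frac{\mathbb E\ell(q_0(x))-\mathbb E\ell(q_W(x))}W\ge\lambda_P(x)-\rho-\beta.$$

Exchanging $P$ and $P'$ finishes the proof. $\square$

## B.3 Proof of Proposition 6

Write $\Pi^-=\Pi_{m-W}=\Pi_{2(j-1)W}$ and $\Pi^+=\Pi_{m+W}=\Pi_{2jW}$. Let $p^\pm=p_{\Pi^\pm}$. Expectations include the seed, the process and $X$. Almost surely, the cells of $X$ have positive mass.

*Step 1: label frequencies change little.* For a fixed process, $(p_{\Pi_i}(X))_i$ is a martingale with values in $[0,1]$. Its increments over the $J$ blocks are orthogonal, so

$$\mathbb E(p^+(X)-p^-(X))^2\le\frac1{4J}.\tag{4}$$

Let $\Delta(x)$ be the $P$-average of $|p^+-p^-|$ over $\Pi^-(x)$. Then $\mathbb E\Delta(X)\le1/(2\sqrt J)\le\delta/(2\Gamma)$.

*Step 2: cell masses change by a bounded factor.* Let $\omega(x)=P(\Pi^-(x))/P(\Pi^+(x))\ge1$. The sum of $\mathbb E_X\log\omega(X)$ over $j$ telescopes. It is at most the entropy of $\Pi_{2JW}$, hence at most the logarithm of its number of cells. By (F1) and Jensen's inequality,

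$$\mathbb E\log\omega(X)\le\frac{\nu^*\log(bt_{2JW}+1)}J\le\frac{\nu^*(2JW+3)\log K}J\le\delta\log\Gamma.$$

Markov's inequality gives $\mathbb P(\omega(X)>\Gamma)\le\delta$. The threshold $\Gamma$ does not depend on $J$, which is what allowed us to choose $J$ after $\Gamma$.

*Step 3: all intermediate sets agree.* Every $B\in\mathcal B_w(x)$ is a union of cells of $\Pi^+$ with $\Pi^+(x)\subseteq B\subseteq\Pi^-(x)$. Hence

$$|P(Y=1\mid X\in B)-p^-(x)|\le\frac1{P(B)}\int_{\Pi^-(x)}|p^+-p^-|\,dP\le\omega(x)\Delta(x).$$

Also $|r_P(B)-P(Y=1\mid X\in B)|\le\theta/P(\Pi^+(x))$. Neither bound depends on $B$, so

$$|q_w(x)-p^-(x)|\le\omega(x)\Delta(x)+\theta/P(\Pi^+(x)).$$

Except with probability $\delta$, at most $M$ points have $u\le t_{2JW}$. In that case $\Pi^+$ has at most $Q$ cells, and $\mathbb E_X[\theta/P(\Pi^+(X))]\le\theta Q=\delta$. On the two exceptional events we bound the error by 1. This gives

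$$\mathbb E|q_w(X)-p^-(X)|\le\delta/2+\delta+2\delta\le4\delta.$$

*Step 4: independent partitions agree.* Given the seed, generate $\tilde\Pi$ from an independent process. The common refinement $\Pi^\vee$ of $\Pi^-$ and $\tilde\Pi$ comes from the superposed process. So $(\Pi^-,\Pi^\vee)$ has the law of the partitions at heights $t_{m-W}$ and $2t_{m-W}$ of a single process. Since $2t_{m-W}\le t_{m+W}$, the martingale property and (4) give $\mathbb E(p_{\Pi^\vee}(X)-p^-(X))^2\le1/(4J)$. By symmetry, the same bound holds with $p_{\tilde\Pi}$ in place of $p^-$. Thus $\mathbb E|p^-(X)-p_{\tilde\Pi}(X)|\le1/\sqrt J\le\delta$.

Steps 3 and 4 give $\mathbb E|\ell(q_w(X))-\ell(p_{\tilde\Pi}(X))|\le2b\cdot5\delta=10\beta$. Average over $w$, and apply Jensen's inequality conditionally on the seed, $\tilde\Pi$ and $X$. $\square$

## B.4 Proof of Proposition 7

Consider one repetition. Truncation has probability at most $\delta$, so it changes $\mathbb Eu_1(x)$ by at most $\delta\log b\le\beta$.

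Without truncation there are at most $Q$ cells. Let $e$ be the $\ell_1$ distance between the empirical and true distributions of the pair (cell, label). Cauchy–Schwarz gives $\mathbb Ee\le\sqrt{2Q/n_1}\le\theta\delta/2$. Replacing $P$ by the empirical distribution changes each $r_P(B)$, and hence $q_w(x)$, by at most $2e/\theta$. Therefore

$$\sup_x|\mathbb Eu_1(x)-\lambda_P(x)|\le\beta+2b\delta=3\beta.$$

The vector $(u_1(x),\dots,u_R(x))$ is determined by the membership of $x$ in at most $bMR$ sets of $\mathcal H$. By (F1), we can apply (F3) with $A=\log b$ and $E=(bMR+1)^{\nu^*}$. This contributes at most another $\beta$. $\square$

## B.5 Proof of Theorem 8 and Corollary 9

Apply Proposition 7 to both runs and use Lemma 5. With probability at least $1-\gamma$, we get $\|\hat\lambda-\hat\lambda'\|_\infty\le D(P,P')+9\beta$. This proves (a).

Since $\sigma$ is $\frac14$-Lipschitz and $|\sigma(\ell(p))-p|\le\beta$, Propositions 6 and 7 give $\mathbb E|h(X)-p_{\tilde\Pi}(X)|\le14\beta/4+\beta$. Let $g$ be the score of the lowest point in the process that generates $\tilde\Pi$. It has the law of $\mathcal A(T)$. Let $\Pi$ be $\tilde\Pi$ refined by the sets $\{g\ge k\beta\}$. Then $g$ varies by at most $\beta$ on each cell, and $\Pi=\tilde\Pi$ except with probability $e^{-t_0}\le\beta$. Hence $\mathbb E|h(X)-p_\Pi(X)|\le6\beta$, which proves (b).

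For fixed $b$, we have $\log J=O(N\nu^*)$. So $\log M$, $\log Q$ and $\log n_1$ are $\exp(O(N\nu^*))$. Also $R=O(\nu^*\log(M\nu^*)+\log(2/\gamma))$. The sample bound follows.

For the corollary, $p_\Pi$ minimizes squared loss among functions that are constant on cells, and $g$ is within $\zeta$ of such a function. Squared loss is 2-Lipschitz on $[0,1]$, so (b) gives the first claim. The value of $\tau$ follows from (a) and the inequality $\sigma(z+s)-\sigma(z)\le\tanh(s/4)$ for $s\ge0$.

For the converse, put all the feature mass on one point $x_0$. Let the label have log-odds $\rho/2$ under $P$ and $-\rho/2$ under $P'$. Then $D(P,P')=\rho$. Property (b) forces $h(x_0)$ and $h'(x_0)$ to be within $\zeta$ of $\sigma(\pm\rho/2)$ in expectation, and these values differ by $\tanh(\rho/4)$. $\square$

## B.6 Proof of Theorem 10

*Lower bound.* The cost that is 0 at $x$ and 1 elsewhere shows that

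$$\mathbb P(x\in F\setminus G)\le\kappa\quad\text{for all }P\text{ and }x.\tag{5}$$

Hence $\mathbb P(x\in F)-\mathbb P(x\in F')\le\kappa+\gamma$ whenever $D(P,P')\le\rho$.

Choose $x_0$ on which $\mathcal H$ takes both labels. Let $P_z$ be supported on $x_0$ with label log-odds $z$, so that $D(P_z,P_{z'})=|z-z'|$. Let $a(z)$ be the probability that $x_0\in F$ under $P_z$. At $z=k\rho/2$, accuracy gives

$$\tanh(k\rho/4)\,(1-a(z))\le\varepsilon,\qquad\tanh(k\rho/4)\,a(-z)\le\varepsilon.$$

Moving from $z$ to $-z$ in $k$ steps gives $1-2\varepsilon\coth(k\rho/4)\le k(\kappa+\gamma)$. Thus $\kappa+\gamma\ge\kappa^*$.

*Properties of $\psi$.* The function $\psi_0$ is nondecreasing and Lipschitz, with values in $[0,1]$. Since $\kappa^*>0$, the same holds for $\psi$. From (3), we have $\psi\ge\psi_0$ and $\psi(z+\rho)\le\psi(z)+\kappa^*$.

We claim that $\psi(-z)\le\varepsilon\coth(z/2)$ for $z>0$. The $k$-th term of (3) can be positive only if $y=k\rho-z>0$ and $\psi_0(y)>0$. In that case, convexity of $\coth$ and (1) give

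$$1-\varepsilon\coth(y/2)-\varepsilon\coth(z/2)\le1-2\varepsilon\coth(k\rho/4)\le k\kappa^*.$$

This proves the claim.

Extend $\varphi=\psi\circ\operatorname{logit}$ continuously to $[0,1]$. Since $2\sigma(z)-1=\tanh(z/2)$, the claim and the bound $\psi\ge\psi_0$ imply

$$p(1-\varphi(p))+(1-p)\varphi(p)\le\min\{p,1-p\}+\varepsilon\qquad(0\le p\le1).\tag{6}$$

*Upper bound.* Build $\psi$ and $\varphi$ with some $\varepsilon'<\varepsilon$ in place of $\varepsilon$. Let $\mathcal A$ be ERM, with $N$ so large that its expected excess error is at most $\zeta$. Apply Theorem 8 with $\gamma=\zeta$.

By (a), with probability at least $1-\zeta$ the score $\varphi(h)$ satisfies Assumption 2 with $\tau=\kappa^*(\varepsilon',\rho)+\mathrm{Lip}(\psi)\zeta$.

In (b), $g$ is binary and therefore constant on cells. So $\mathbb E\min\{p_\Pi(X),1-p_\Pi(X)\}\le\mathbb E\,\mathrm{err}_P(g)\le\mathrm{opt}_P+\zeta$. By (6), $\mathbb E|\varphi(p_\Pi(X))-Y|\le\mathrm{opt}_P+\zeta+\varepsilon'$. Uniform continuity of $\varphi$ and (b) give $\mathbb E|\varphi(h(X))-\varphi(p_\Pi(X))|\to0$ as $\zeta\to0$, uniformly in $P$. For small $\zeta$, the score $\varphi(h)$ therefore has excess error at most $\varepsilon$.

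Lemma 4 now gives $\limsup_n\kappa_n\le\kappa^*(\varepsilon',\rho)$, since extra examples can be ignored. Finally, $\kappa^*(\cdot,\rho)$ is $2\coth(\rho/4)$-Lipschitz, so we can let $\varepsilon'\uparrow\varepsilon$.

*Infinite VC dimension.* Take the uniform distribution on $k$ shattered points, with a uniformly random labeling. Then $\mathrm{opt}_P=0$, while every scheme has average error at least $(1-n/k)/2$. This exceeds $\varepsilon$ for large $k$. $\square$

## B.7 Proof of Theorem 11

We construct a random point that is independent of the first sample but looks unfavorable to the second. We may assume $\rho\le1$, because $\kappa_n$ is nondecreasing in $\rho$ and the minimum in the statement already equals 1 at $\rho=1$.

Fix a valid scheme. Under $P_\mu$, let $Y$ be uniform and $X\mid Y\sim\mathcal N((2Y-1)\mu,I_d)$. Put $a=10\varepsilon\le1/10$ and $s^2=a^2/d$, and draw $\mu\sim\mathcal N(0,s^2I_d)$. For $S\sim P_\mu^n$, define

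$$v=s^2+\frac1n,\qquad V=\frac1{n\sqrt v}\sum_{i=1}^n(2Y_i-1)X_i\sim\mathcal N(0,I_d).$$

The sample is determined by $V$, the labels, and the residuals of the vectors $(2Y_i-1)X_i$ about their mean. The labels and residuals are independent of $(\mu,V)$. Let $Z\sim\mathcal N(0,I_d)$ be independent of everything else.

*Step 1: accuracy forces correlation.* For any set $F$,

$$\mathrm{err}_{P_\mu}(F)=\tfrac12-\mathbb E_Z\big[1_F(Z)\,e^{-|\mu|^2/2}\sinh\langle\mu,Z\rangle\big].$$

The $L^1$ distance between $e^{-|\mu|^2/2}\sinh\langle\mu,Z\rangle$ and $\langle\mu,Z\rangle$ is at most $2|\mu|^3$. Indeed, for $|\mu|\le1$ their squared $L^2$ distance is $\sinh(|\mu|^2)-|\mu|^2\le|\mu|^6$. For $|\mu|>1$, the $L^1$ distance is at most $1+|\mu|$.

Compare $F$ with the halfspace $\{\langle\mu,x\rangle\ge0\}$. Using $\mathbb E|\mu|\ge a\sqrt{2/\pi}$ and $\mathbb E|\mu|^3\le3^{3/4}a^3$, we obtain

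$$\mathbb E[1_F(Z)\langle\mu,Z\rangle]\ge\frac{\mathbb E|\mu|}{\sqrt{2\pi}}-4\mathbb E|\mu|^3-\varepsilon\ge\frac a\pi-10a^3-\frac a{10}\ge\frac a{10}.$$

Since $\mathbb E[\mu\mid S]=(s^2/\sqrt v)V$ and $s^2/\sqrt v\le s$, it follows that

$$\mathbb E[1_F(Z)\langle V,Z\rangle]\ge\sqrt d/10.\tag{7}$$

*Step 2: a point that separates the runs.* For $\alpha\in[0,1]$, let $\mu'$ be a jointly Gaussian copy of $\mu$ with cross-covariance $(1-\alpha)s^2I_d$. Given $(\mu,\mu')$, draw $S'\sim P_{\mu'}^n$ independently of $S$, and define $V'$ from it. The coordinatewise correlation of $V$ and $V'$ is $\chi=(1-\alpha)s^2/v$, so

$$1-\chi^2\ge1-\chi\ge\max\{\alpha,\ 1/(1+ns^2)\}.\tag{8}$$

Set $r=\min\{1/(30\sqrt d),\sqrt{1-\chi^2}\}$ and

$$Z^*=-\frac r{1-\chi^2}(V'-\chi V)+\sqrt{1-\frac{r^2}{1-\chi^2}}\;Z.$$

Then $Z^*$ is standard Gaussian and independent of $S$, the seed and the coins. Its coordinatewise correlation with $V'$ is $-r$. Writing $p_0=\mathbb P(Z\in F)$, we get $\mathbb P(Z^*\in G)\ge p_0-\kappa$ from (5).

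Let $\mathcal L$ be the density of $(V',Z^*)$ with respect to two independent standard Gaussians. This pair is independent of the seed, the coins, and the labels and residuals of $S'$. Hence $\mathbb P(Z^*\in F')=\mathbb E[1_F(Z)\mathcal L(V,Z)]$. Gaussian integration gives

$$\mathbb E\mathcal L^2=(1-r^2)^{-d},\qquad\mathbb E[\mathcal L\langle V,Z\rangle]=-rd,\qquad\mathbb E\langle V,Z\rangle^2=d.$$

Since $(1-r^2)^{-d}\le1/(1-dr^2)$ and $dr^2\le1/2$,

$$\mathbb E(\mathcal L-1+r\langle V,Z\rangle)^2=(1-r^2)^{-d}-1-dr^2\le2d^2r^4.$$

With (7), this gives $\mathbb P(Z^*\in F')\le p_0-r\sqrt d/10+\sqrt2\,dr^2\le p_0-r\sqrt d/20$. Therefore

$$\kappa+\mathbb P(G\not\subseteq F')\ge r\sqrt d/20.\tag{9}$$

For $\alpha=0$ the two distributions coincide, so $\mathbb P(G\not\subseteq F')\le\gamma$. Then (8) and (9) give

$$\kappa+\gamma=\Omega\big(\min\{1,\ d/(\varepsilon\sqrt n)\}\big).\tag{10}$$

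*Step 3: bounding the likelihood ratio.* Suppose that $\rho>0$ and $l:=\log(2400n^2)\le d$. Choose $\alpha=\min\{1,\rho^2/(128a^2l)\}$. Then $\Delta=\mu'-\mu\sim\mathcal N(0,(u^2/d)I_d)$, where $u^2=2\alpha a^2\le\rho^2/(64l)$.

Let $\Lambda=\log(dP_{\mu'}/dP_\mu)$, and let $\bar\Lambda$ be $\Lambda$ clipped to $[-\rho/2,\rho/2]$. Define $\tilde P$ by $d\tilde P\propto e^{\bar\Lambda}dP_\mu$. Then $D(P_\mu,\tilde P)\le\rho$, and

$$\mathrm{TV}(\tilde P,P_{\mu'})\le\int|e^{\bar\Lambda}-e^\Lambda|\,dP_\mu\le P_{\mu'}(\Lambda>\rho/2)+P_\mu(\Lambda<-\rho/2).$$

Each of the last two terms is the probability that $\mathcal N(|\Delta|^2/2,|\Delta|^2)$ exceeds $\rho/2$. Take $t=4l/\rho\ge1$, so that $t^2u^2\le l/4\le d/4$. Chernoff's inequality bounds the expectation of each term by

$$e^{-t\rho/2}\,\mathbb Ee^{t^2|\Delta|^2}=e^{-2l}(1-2t^2u^2/d)^{-d/2}\le e^{-2l+2t^2u^2}\le e^{-l}.$$

Coupling $S'$ with a sample from $\tilde P$ gives $\mathbb P(G\not\subseteq F')\le\gamma+2ne^{-l}=\gamma+1/(1200n)$. By (8), $r\sqrt d/20\ge1/(600n)$. Hence (9) yields

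$$\kappa+\gamma\ge r\sqrt d/40=\Omega\big(\min\{1,\ (\rho/\varepsilon)\sqrt{d/l}\}\big).\tag{11}$$

*Step 4: combining the bounds.* For $\rho>0$, take $k=\lceil20\varepsilon/\rho\rceil$ in (1). Since $\tanh(5\varepsilon)\ge4\varepsilon$, Theorem 10 gives

$$\kappa+\gamma\ge1/(2k)=\Omega(\min\{1,\rho/\varepsilon\}).\tag{12}$$

When $l>d$, (12) implies the final bound in (11). Since $l=O(\log(2n))$, the largest of (10), (11) and (12) proves the theorem. $\square$

## B.8 Proof of Proposition 12

By (F2), ERM on $N=O(\nu/\varepsilon^2)$ examples has expected excess error at most $\varepsilon$. Let $h$ be the average of $R=\lfloor n/N\rfloor$ independent ERM classifiers. The loss $|h(X)-Y|$ is affine in $h$, so $h$ meets the accuracy condition of Lemma 4.

The evaluation maps $f\mapsto f(x)$ form a class of VC dimension at most $\nu^*$. By (F2), $\|h-\mathbb Eh\|_\infty=O(\sqrt{(\nu^*+\log(2/\gamma))/R})$ with probability at least $1-\gamma/2$, and likewise for $h'$. By (F4), $\|\mathbb Eh-\mathbb Eh'\|_\infty\le\rho\sqrt N/4$. Now apply Lemma 4. $\square$

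## B.9 Proof of Proposition 13

The lower bound in B.6 follows a single fixed path of distributions, so it also applies to schemes with memory.

For the upper bound, let $f_t$ be the ERM classifier at time $t$, with expected excess error at most $\varepsilon/2$. Put $k=\lceil2\varepsilon/\rho\rceil$ and $h_t=\frac1k\sum_{i=0}^{k-1}f_{\max\{t-i,1\}}$. Then $\|h_{t+1}-h_t\|_\infty\le1/k\le\rho/(2\varepsilon)$ always holds.

By (F4), distributions that are $i$ steps apart are within $i\rho/4$ in total variation. A classifier trained $i$ steps earlier therefore has expected excess error at most $\varepsilon/2+i\rho/2$ under $P_t$. Averaging gives $\varepsilon/2+(k-1)\rho/4\le\varepsilon$. The construction of Lemma 4, with the same threshold at all times, completes the proof. $\square$
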